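\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\lf}{\overline{\mathbf{P}}}
\newcommand{\eps}{\varepsilon}

\title{Memory, Dimension, and the Extinction of Phonetic Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Languages lose phonemes and gain new ones. In the $k$-means exemplar model of Goodman and Tupper, a listener assigns each sound to the nearest category mean while old memories fade, and it is known that no category is ever lost for good. We show that this model nevertheless has a phase transition between extinction and coexistence. Let $M$ be the effective number of sounds remembered, and let phonetic space be a ball of large dimension $N$. If $M$ is below a constant times $N\log N$, then in the long run the heaviest category receives all but an exponentially small fraction of the sounds. If $M$ is above a larger constant times $N\log N$, every category keeps a fixed fraction of the memory. For $M=\theta N\log N$ with $\theta\ge2$, at most $O(\theta\log\theta)$ categories are in use at a time, with a constant independent of the number available. For two categories well below the transition, we find the exact exponent of the fraction of time for which both are in use.
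\end{abstract}

\noindent\textbf{Key words.} exemplar models, linguistics, $k$-means clustering, extinction, phase transition

\noindent\textbf{AMS subject classifications.} 91F20, 60J05, 60F10, 62H30

\section{Introduction}

Some languages distinguish three vowels and others more than a dozen, and over time a language may lose a contrast or acquire one. Exemplar models seek to explain such facts by the workings of memory \cite{pierrehumbert,wedel}. A listener keeps a labelled trace of each sound heard, uses the traces to label later sounds, and gradually forgets them. A basic question about any such model is how many categories it can sustain.

Goodman and Tupper \cite{GT} introduced a model in which this question can be treated rigorously. It is MacQueen's $k$-means procedure \cite{macqueen} with exponentially fading weights. They proved that the category means never settle and that every category is used infinitely often, and they proposed the model as a step toward richer ones in which phonemes vanish and appear. The extinction found in the related models of \cite{tupper,GT2} is driven by classification rules that explicitly favour heavy categories. The nearest-mean rule has no such preference.

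We show that categories vanish and reappear in the model of \cite{GT} as it stands. The outcome depends on how the size $M$ of the memory compares with the number $N$ of acoustic features in each trace. Exemplars are meant to be detailed, so large $N$ is a natural regime. We prove that the transition between one category in use and all categories in use occurs when $M$ is of order $N\log N$.

The mechanism is as follows. In high dimension the mean of a few exemplars is far from almost every new sound, while the mean of many exemplars lies near the centre of the space and is closer. Thus a light category is seldom chosen, and forgetting makes it lighter. A run of bad luck with probability $e^{-O(M+N)}$ is enough to erase an established category. To recover, it must bring its mean from distance about $\sqrt N$ back to the centre. For $M\ge N$ this is as unlikely as the ratio of volumes, $N^{-N/2}$, suggests. The two probabilities balance at $M\asymp N\log N$.

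Several parts of this picture have precedents. That central points are the nearest neighbours of many others is the hubness effect \cite{hubs}. The inflated distance to the mean of a small cluster appears in the work of Lederman et al.\ \cite{lederman}, who show that Lloyd's batch algorithm freezes at its initial partition in high dimension. Online $k$-means has been analysed in fixed dimension with constant steps \cite{BP} and with decreasing steps \cite{DMS}, and in high dimension through deterministic order-parameter equations \cite{BFR}. Our comparison of the costs of opposite rare transitions follows the approach of Freidlin and Wentzell \cite{FW}, although their theorems do not apply when the dimension grows. We know of no earlier result locating an extinction threshold for this model.

The model is also the moving-average codebook update of \cite{vqvae}, with batches of size one. In that setting the loss of categories is called codebook collapse. It is eased in practice by lowering the dimension \cite{yu}, and it has been attributed to drift in the input distribution \cite{lu}. Our results show that it can occur with no drift, from every initial codebook.

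Section~\ref{sec:model} sets out the model. Section~\ref{sec:general} proves the transition for any fixed number of categories. Section~\ref{sec:two} obtains a sharp exponent for two categories.

\section{The $k$-Means Exemplar Model in High Dimension}\label{sec:model}

Let $E$ be the closed ball of radius $\sqrt N$ about the origin of $\R^N$, and let $\sigma$ be the uniform law on $E$. The sounds $z_0,z_1,\dots$ are independent with a law $P$ satisfying
\[
\kappa^{-1}\sigma\le P\le\kappa\sigma
\]
for a fixed $\kappa\ge1$. No symmetry or smoothness of $P$ is assumed.

The state $X^n$ consists of means $x_1^n,\dots,x_k^n\in E$ and positive weights $w_1^n,\dots,w_k^n$. The sound $z_n$ is assigned to the category with the nearest mean, ties going to the lowest index. Let $\lambda>0$ be the decay rate and put $\beta=e^{-\lambda}$. If $z_n$ is assigned to $j$, then
\begin{equation}\label{eq:update}
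w_j^{n+1}=\beta w_j^n+1,\qquad x_j^{n+1}=(1-h)x_j^n+hz_n,\qquad h=1/w_j^{n+1}.
\end{equation}
Every other category keeps its mean and has its weight multiplied by $\beta$. We often omit $n$ and mark the next value of a quantity with a prime.

The equilibrium total weight $M=(1-\beta)^{-1}$ is the \emph{memory}. The initial state is any state with distinct means and total weight $M$; almost surely both properties persist. We write $w_{(1)}\ge\dots\ge w_{(k)}$ for the ordered weights, ranking ties by index. The \emph{share} $p_j$ of category $j$ is the $P$-measure of its Voronoi cell $S_j$.

The \emph{long-run frequency} of a sequence of events $A_n$ is
\[
\lf(A_n)=\limsup_{n\to\infty}\frac1n\sum_{i<n}\PP(A_i).
\]
It is subadditive and is unchanged by a shift of time.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$, and subscripts show further dependence. Throughout, $N$ and $M$ are sufficiently large in terms of $k$ and $\kappa$. In particular $1/4\le\beta^M\le1/e$ and $\lambda\le2/M$.

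\section{General Results on Extinction and Coexistence}\label{sec:general}

The following theorem describes both sides of the transition.

\begin{thm}\label{thm:main}
There is $c>0$ depending only on $\kappa$, and for each $k\ge2$ there are positive $\delta,K,N_0,M_0$ depending only on $k$ and $\kappa$, such that the following hold for all $N\ge N_0$, all $M\ge M_0$ and every initial state.
\begin{enumerate}
\item If $1\le m<k$ and $M\le \dfrac{c\,m}{\log 2m}\,N\log N$, then
\[
\lf(z_n\text{ is assigned outside the $m$ heaviest categories})\le e^{-\delta N}
\]
and $\lf\big(w^n_{(m+1)}>e^{-\delta N}\big)\le e^{-\delta N}$.
\item If $M\ge KN\log N$, then $\lf\big(w^n_{(k)}<\delta M\big)\le e^{-\delta M}$.
\end{enumerate}
\end{thm}

Result 1 is deduced below from Theorems~\ref{thm:barrier} and~\ref{thm:forget}. Result 2 is deduced from Lemmas~\ref{lem:trap} and~\ref{lem:revive}.

The case $m=1$ of Result 1 is collapse to one category. For $M=\theta N\log N$ with $\theta\ge2$, we may take $m=O(\theta\log\theta)$ independently of $k$. Extinction here means that a category's entire weight is an exponentially small fraction of one fresh exemplar. By \cite{GT} it is still used now and then, and the identities of the surviving categories can change. The theorem locates the transition up to constant factors, and does not say how soon the long-run behaviour sets in.

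We begin with some facts about the ball. For a subspace $V$, we write $z=z_V+z_\perp$ for the orthogonal decomposition.

\begin{lemma}\label{lem:ball}
Let $z$ have law $P$ and let $e$ be a unit vector.
\begin{enumerate}
\item The density of $z\cdot e$ is at most $\kappa$. For $s\ge0$ we have $\E e^{sz\cdot e}\le\kappa e^{s^2/2}$ and $P(z\cdot e\ge s)\le\kappa e^{-s^2/2}$.
\item If $\dim V=k$, the density of $z_V$ at $v$ is at least $c_k\exp\big(-\frac{|v|^2}{2(1-|v|^2/N)}\big)$ for $|v|<\sqrt N$.
\item $P(|z-y|\le s\sqrt N)\le\kappa\min(s,1)^N$ for every $y\in\R^N$ and $s>0$.
\item If another mean $y$ satisfies $|y|\le|x_j|$, then $p_j\le\kappa\exp(-(|x_j|-|y|)^2/8)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\sigma$, a $d$-dimensional projection has density $c_{N,d}(1-|v|^2/N)^{(N-d)/2}$, where $c_{N,d}\to(2\pi)^{-d/2}$. The moment of order $2i$ of $z\cdot e$ is the Gaussian moment times $\prod_{l=1}^iN/(N+2l)$. These facts give parts 1 and 2. Part 3 is a comparison of volumes. For part 4, $S_j$ lies in a half-space whose distance from the origin is $(|x_j|^2-|y|^2)/(2|x_j-y|)\ge(|x_j|-|y|)/2$.
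\end{proof}

Next we show that a heavy category has its mean near the origin, however the sounds were labelled. Fix a $\frac12$-net of the unit sphere with at most $5^N$ points, so that $\max_e x\cdot e\ge\frac78|x|$ for all $x$. For $e$ in the net and integers $0\le l\le\lceil\log M\rceil$, put
\[
\phi_{e,l}(x)=\tfrac14\big(x\cdot e-\sqrt{2l}\big)_+^2 .
\]
A state is \emph{$t$-regular} if $\sum_jw_j\phi_{e,l}(x_j)\le\kappa Me^{-l}+t$ for all $e$ and $l$.

\begin{lemma}\label{lem:reg}
Let $t\ge4(N+\log M)$.
\begin{enumerate}
\item From any state, $\PP(X^n\text{ is not $t$-regular})\le e^{-t/2}$ for all $n\ge M\log(MN)$.
\item In a $t$-regular state, every category satisfies
\begin{equation}\label{eq:norm}
|x_j|^2\le3\log(M/w_j)+C(1+t/w_j).
\end{equation}
\item Let $M\le N^2$, fix $j$, and start from a $5N$-regular state. Let $\QQ$ be a law for the sounds under which, given the past, each sound either has law at most $2P$ or is certain to be assigned to $j$. With $\QQ$-probability at least $\frac12$, all categories other than $j$ satisfy \eqref{eq:norm} with $t=5N$ throughout the next $N^3$ steps.
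\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\phi=\phi_{e,l}$ and let $\Phi=\sum_jw_j\phi(x_j)\le MN/4$. Convexity and \eqref{eq:update} give $\Phi'\le\beta\Phi+\phi(z)$. By Lemma~\ref{lem:ball},
\[
\E e^{\phi(z)}-1=\int_0^\infty\tfrac s2e^{s^2/4}P\big(z\cdot e>\sqrt{2l}+s\big)\,ds\le\kappa e^{-l}.
\]
Jensen's inequality then gives $\E e^{b\phi(z)}\le\exp(b\kappa e^{-l})$ for $0\le b\le1$. Hence $\E e^{\Phi^n}\le\exp(\beta^n\Phi^0+\kappa Me^{-l})$. Part 1 follows from Markov's inequality and a union bound over at most $5^N(\log M+2)$ pairs $(e,l)$.

Suppose a category satisfies the weaker bounds
\begin{equation}\label{eq:weak}
w\,\phi_{e,l}(x)\le3\kappa Me^{-l}+2t\qquad\text{for all }e,l.
\end{equation}
If $w\ge1$, take $l=\lceil\log(M/w)\rceil$ to get $\frac78|x|\le\sqrt{2l}+2\sqrt{3\kappa+2t/w}$. This implies \eqref{eq:norm}, because $2(8/7)^2<3$. If $w<1$, then $|x|^2\le N\le t/w$. This proves part 2.

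For part 3, omit category $j$ from $\Phi$. Only steps of the first kind add to it, and for these $\E_\QQ e^{\phi(z)}\le1+2\kappa e^{-l}$ conditionally on the past. So $\E_\QQ e^{\Phi^n}\le\exp(\Phi^0+2\kappa Me^{-l})$. Thus \eqref{eq:weak} fails with probability at most $N^35^N(\log M+2)e^{-5N}\le\frac12$.
\end{proof}

We will use two simple devices. The first is the counting of crossings. For disjoint sets of states $F$ and $G$, call $n$ a \emph{crossing time} from $F$ to $G$ if $X^n\in F$ and the next visit to $F\cup G$ is in $G$. Let $\nu(F,G)$ be the long-run frequency of such times. Crossings in the two directions alternate, and any passage from $F$ to $G$ contains a crossing time. Therefore
\begin{equation}\label{eq:cross}
\nu(F,G)=\nu(G,F),\qquad
\lf(X^n\in F,\ G\text{ is visited in the next $T$ steps})\le T\nu(F,G).
\end{equation}

The second device is \emph{steering}. Suppose a rule prescribes, from the past, a set $H_n$ in which $z_n$ is to fall. Let $\QQ$ be the law under which $z_n$ is drawn from $P(\cdot\mid H_n)$, and call $\log(1/P(H_n))$ the \emph{cost} of the step. If an event has $\QQ$-probability at least $\frac12$, and on it the total cost is at most $H$, then its true probability is at least $\frac12e^{-H}$.

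The next lemma is the reason that recovery is rare. It weighs the inward progress that one sound can produce against the chance of capturing that sound, uniformly in the step size.

\begin{lemma}\label{lem:hit}
Let $0<\eps\le\frac12$, $N\ge4/\eps$ and $\alpha=(1-\eps)N$. There is $\eta\in(0,\frac12]$, depending only on $\eps$ and $\kappa$, with the following property. If $x=x_j$ and another mean $y$ satisfies $|x|\ge(|y|+1)/\eta$, then for all $h\in(0,1]$,
\[
\E\left[\left(\frac{|x|}{|(1-h)x+hz|}\right)^{\alpha}\mathbf 1_{z\in S_j}\right]\le e^{-\eta|x|^2}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the distance from $z$ to the line $\R x$. The point $x'=(1-h)x+hz$ lies on the line through $x$ and $z$, which is at distance $|x|s/|z-x|$ from the origin. For $z\in S_j$,
\[
|z-x|^2\le|z-y|^2\le N\exp\big((|y|^2-2z\cdot y)/N\big).
\]
The integrand is therefore at most
\begin{equation}\label{eq:three}
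(\sqrt N/s)^\alpha\cdot\exp\big(\tfrac{1-\eps}2(|y|^2-2z\cdot y)\big)\cdot\mathbf 1_{z\in S_j}.
\end{equation}

Under $\sigma$ we have $s=\xi\sqrt{N-g^2}$. Here $g=z\cdot x/|x|$ has density at most $(1-g^2/N)^{(N-1)/2}$, and $\xi\in[0,1]$ is independent of $g$ with density $(N-1)\xi^{N-2}$. With $\alpha_1=(1-\eps/2)N$, it follows that
\[
\E(\sqrt N/s)^{\alpha_1}\le\kappa\,\frac{N-1}{N-1-\alpha_1}\int_{-\sqrt N}^{\sqrt N}(1-g^2/N)^{(N-1-\alpha_1)/2}\,dg\le C_\eps .
\]
Apply H\"older's inequality to \eqref{eq:three} with exponents $\alpha_1/\alpha,q,q$, where $q$ depends only on $\eps$. By parts 1 and 4 of Lemma~\ref{lem:ball}, the expectation is at most $C_\eps\exp(C_\eps|y|^2-|x|^2/(32q))$ when $|y|\le|x|/2$. Now take $\eta$ small.
\end{proof}

\begin{thm}\label{thm:barrier}
For $0<\eps\le\frac12$ there is $v_0=v_0(\eps,k,\kappa)$ such that, whenever $M\le N^2$ and $v_0\le v\le\min(M,N)$, every category satisfies
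\[
\nu(\{w_j\le1\},\{w_j\ge v\})\le v^{-(1/2-\eps)N}.
\]
\end{thm}

\begin{proof}
In this proof, regular means $t$-regular with $t=2N\log v$. Irregular times have frequency at most $v^{-N}$. At a regular time the mean $y$ of the heaviest category satisfies $|y|^2\le C_kN(\log v)/v$, by \eqref{eq:norm}.

Take $\alpha,\eta$ from Lemma~\ref{lem:hit}, and set $r^2=DN(\log v)/v$ and $\gamma=\eta r^2/2$. Choose $D=D(\eps,k,\kappa)$ so large that $r\ge(|y|+1)/\eta$ at regular times and
\[
\gamma\ge3N(\log v)/v\ge3\log N.
\]
For large $v_0$ we also have $\gamma\le N$. Define
\[
Z=e^{\gamma w_j}\big(\sqrt N/|x_j|\big)^\alpha .
\]
At a regular time with $w_j>1$ and $|x_j|\ge r$, Lemma~\ref{lem:hit} gives
\[
\E[Z'\mid X]\le Z\big(e^{-\gamma/M}+e^{\gamma}e^{-2\gamma}\big)\le Z\big(e^{-1/M}+N^{-3}\big)\le Z .
\]

A crossing can begin at time $n$ only if $w_j^n\le1$ and $z_n$ is assigned to $j$. In that case $w_j^{n+1}\le2$ and $h\ge\frac12$. By Lemma~\ref{lem:ball}(3), the expectation of $Z^{n+1}$ over this event is at most $e^{2\gamma}\kappa2^\alpha/\eps\le C_\eps^N$.

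Stop at the first time after $n$ at which $w_j\le1$, or $w_j\ge v$, or $|x_j|<r$, or the state is irregular. Until then $Z$ is a supermartingale. In the second and third cases $Z\ge(v/(D\log v))^{\alpha/2}$, so these cases have probability at most
\[
C_\eps^N\big(D(\log v)/v\big)^{(1-\eps)N/2}.
\]
Any other crossing contains an irregular time. Distinct crossings do not overlap, so those crossings have frequency at most $v^{-N}$. Adding the two bounds and enlarging $v_0$ completes the proof.
\end{proof}

We now turn to the opposite transition. Simply withholding sounds from a category would take about $M\log M$ steps, each of constant cost, which is too expensive. It is cheaper to push its mean outward first, so that its cell becomes small. The next lemma does this in a direction that no other category uses.

\begin{lemma}\label{lem:push}
Let $2+\log\kappa\le A\le c_kN$, with $c_k$ sufficiently small. Suppose $p_j\ge e^{-A}$ and $|x_j|\le5\sqrt A$. There is a steering rule of at most $\lceil w_j\rceil$ steps, each costing at most $CA$, under which every sound is assigned to $j$ and finally $|x_j|\ge5\sqrt A$.
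\end{lemma}

\begin{proof}
Let $x^\circ,w^\circ,S^\circ$ be the starting mean, weight and cell of $j$. Let $V$ be a $k$-dimensional subspace containing all the starting means. For $z\in E$, membership of $S^\circ$ depends only on $z_V$. Write the current displacement as $\Delta=x_j-x^\circ=a+b$, with $a\in V$ and $b\perp V$. Let $\hat a\in V$ and $\hat b\perp V$ be unit vectors along $a$ and $b$, chosen arbitrarily when these vanish. Prescribe
\begin{enumerate}
\item[(i)] $z\in S^\circ$, \ $|z\cdot\hat a|\le3\sqrt A$, \ $|z_V|\le\sqrt N/4$;
\item[(ii)] $z\cdot\hat b\ge40\sqrt A$, \ $|z_\perp|\ge\sqrt N/2$.
\end{enumerate}

Under $\sigma$, condition (i) has probability at least $e^{-2A}-2e^{-9A/2}-2ke^{-N/(32k)}\ge e^{-3A}$. Given such a $z_V$, the vector $z_\perp$ is uniform on a ball of dimension $N-k$ with radius between $0.96\sqrt N$ and $\sqrt N$. Its coordinate along $\hat b$ has density at least $ce^{-g^2}$ for $|g|\le\sqrt N/2$. So (ii) has conditional probability at least $e^{-CA}-0.53^{N-k}\ge\frac12e^{-CA}$. This bounds the cost.

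Suppose inductively that the sounds so far went to $j$ and that $|a|\le|b|$. Then
\begin{equation}\label{eq:out}
(z-x^\circ)\cdot\Delta\ge40\sqrt A\,|b|-8\sqrt A\,|a|\ge20\sqrt A\,|\Delta|.
\end{equation}
While $|\Delta|<10\sqrt A$, this gives $|z-x_j|\le|z-x^\circ|$. The other means have not moved, so $z$ goes to $j$. The new components are
\[
a'=(1-h)a+h(z_V-x^\circ),\qquad b'=(1-h)b+hz_\perp.
\]
Since $(z_V-x^\circ)\cdot a\le z_\perp\cdot b$ and $|z_V-x^\circ|\le|z_\perp|$, expanding the squares gives $|a'|\le|b'|$.

By \eqref{eq:out}, or by (ii) when $\Delta=0$, we have $|\Delta'|\ge(1-h)|\Delta|+20h\sqrt A$. At the $i$th step $h\ge1/(w^\circ+i)$. Hence $|\Delta|\ge20\sqrt A\,i/(w^\circ+i)$ after $i$ steps. Stop as soon as $|\Delta|\ge10\sqrt A$.
\end{proof}

\begin{thm}\label{thm:forget}
Let $M\le N^2$. In a $5N$-regular state, let $j$ be a category other than the heaviest, with weight $w>1$. The probability that its weight falls to $1$ or less within $N^3$ steps is at least
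\[
\exp\big(-Cw\log(eM/w)-CkN\big).
\]
\end{thm}

\begin{proof}
We steer in stages $s=0,1,\dots$, stopping when $w_j\le1$. Put
\[
A_s=C_1\big(\log(M/w)+s+1+kN/M\big),
\]
with $C_1$ large in terms of $\kappa$. For $s\le\log_2M$, these numbers are in the range allowed by Lemma~\ref{lem:push}.

Stage $s$ contains $\lceil2M\rceil$ \emph{starving} steps, in which we prescribe $z\notin S_j$. If $p_j>e^{-A_s}$ before such a step, we first carry out the push of Lemma~\ref{lem:push} with $A=A_s$. We abandon steering if at any time no other category has $|x_i|^2\le A_s$.

As long as we have not abandoned, Lemma~\ref{lem:ball}(4) shows that $|x_j|\ge5\sqrt{A_s}$ implies $p_j\le e^{-A_s}$. Thus the push is available whenever it is needed, and it is needed at most once per stage. A push at most triples $w_j$, and the starving steps multiply it by at most $e^{-2}<1/6$. So $w_j\le2^{-s}w$ at the start of stage $s$. Since $w\le M/2$, a push takes at most $M/2+1$ steps and a stage at most $3M$. The whole procedure takes fewer than $N^3$ steps.

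We check that abandonment is unlikely. The other categories have total weight at least $M/2$ at the start of each stage, and hence at least $M/8$ at all times. One of them began with weight at least $w$. So during stage $s$ the heaviest of them has weight at least
\[
\max\big(M/(8k),\ 64^{-s-1}w\big).
\]
If it satisfies \eqref{eq:norm} with $t=5N$, its squared norm is at most $A_s$. Each starving step has law at most $2P$. By Lemma~\ref{lem:reg}(3), with $\QQ$-probability at least $\frac12$ we never abandon.

In stage $s$ the push costs at most $C2^{-s}wA_s$, and the starving steps cost at most $6Me^{-A_s}\le6we^{-s}$. The sum over $s$ is at most $Cw\log(eM/w)+CkN$.
\end{proof}

Comparing the last two theorems shows that categories of intermediate weight are almost never seen.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Result 1]
Take $c\le\frac12$, so that $M\le kN\log N\le N^2$. We first show that, for a large constant $v_0=v_0(k,\kappa)$,
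\begin{equation}\label{eq:gap}
\lf\Big(\text{a category other than the heaviest has weight in }\big[v_0,\tfrac M{m+1}\big]\Big)\le e^{-N}.
\end{equation}
Cover this range by the intervals $[v,2v)$ with $v=2^iv_0\le\min(M,N)$, together with $[N,M/(m+1)]$ if it is nonempty. For this last interval set $v=N$.

For $w$ in an interval of the first kind,
\[
w\log(eM/w)\le N+2v\log(ek\log N)\le N+\frac{2\log(ek\log N)}{\log N}\,N\log v .
\]
For $w$ in the last interval,
\[
w\log(eM/w)\le\frac M{m+1}\log\big(e(m+1)\big)\le2cN\log N .
\]
Choose $c$ small in terms of $\kappa$, and then $v_0$ and $N_0$ large. In both cases the probability in Theorem~\ref{thm:forget} is then at least $v^{-N/8}$.

Now apply \eqref{eq:cross} and Theorem~\ref{thm:barrier} with $\eps=\frac14$. The $5N$-regular times at which a given category is not the heaviest and has weight in a given interval have frequency at most $v^{N/8}N^3v^{-N/4}$. Summing over categories and intervals, and adding $e^{-5N/2}$ for irregular times, proves \eqref{eq:gap}.

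Call an assignment \emph{light} if the receiving category had weight below $v_0$. A category outside the $m$ heaviest has weight at most $M/(m+1)$, so by \eqref{eq:gap} it remains to bound the frequency of light assignments. Let $\eta=1/(2v_0+2)$, and call a mean \emph{central} if its norm is below $\eta\sqrt N$.

Take $M_0\ge2kv_0$. For large $M_0$ and $N_0$, the heaviest mean has norm at most $\eta\sqrt N/2$ at $5N$-regular times. By Lemma~\ref{lem:ball}(4), assignments to noncentral means then have frequency at most $k\kappa e^{-\eta^2N/32}+e^{-5N/2}$.

For a light assignment to a central mean, consider the preceding assignment to the same category, which exists with at most $k$ exceptions. There are two possibilities.

\textbf{Case 1:} it was light. Then it had $h\ge2\eta$ and produced a central mean. By Lemma~\ref{lem:ball}(3), such assignments have frequency at most $k\kappa2^{-N}$.

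\textbf{Case 2:} it was not light. Then the weight passed through $[v_0,2v_0)$ between the two assignments. Since $2v_0\le M/k$, such times have frequency at most $ke^{-N}$, summed over categories, by \eqref{eq:gap}.

This proves the first inequality, with some $\delta_1>0$ in place of $\delta$. Let $U$ be the total weight outside the $m$ heaviest categories. Then $U'\le\beta U+\mathbf 1\{z\text{ is assigned outside them}\}$, so the long-run average of $\E U$ is at most $Me^{-\delta_1N}$. Markov's inequality gives the second inequality, with $\delta=\delta_1/3$.
\end{proof}

For coexistence we must show that established categories leave room for another. The first step is that they stay apart.

\begin{lemma}\label{lem:sep}
For $0<\delta<1$ there are $d,c_0>0$, depending only on $\delta,k,\kappa$, such that for all large $M$,
\[
\lf\big(w_i,w_j\ge\delta M\text{ and }|x_i-x_j|<d\text{ for some }i\ne j\big)\le e^{-c_0M}.
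\]
\end{lemma}

\begin{proof}
Fix $i\neq j$ and let $\Gamma=w_iw_j|x_i-x_j|$. Suppose $z$ goes to $i$ and lies at distance $s$ from the bisector of $x_i$ and $x_j$. Project the identity
\[
w_i'(x_i'-x_j)=\beta w_i(x_i-x_j)+(z-x_j)
\]
on the direction of $x_i-x_j$. This gives $\Gamma'\ge\beta^2\Gamma+sw_j'$. The same holds with $i$ and $j$ exchanged, and $\Gamma'=\beta^2\Gamma$ at all other steps.

Consider the last $T=\lceil M\log(2/\delta)\rceil$ steps. We have $b\le\beta^T\le\delta/2$ for some $b=b(\delta)>0$. Call a sound \emph{shallow} if it lands within $\eta$ of the current bisector. This has conditional probability at most $2\kappa\eta$. For small $\eta=\eta(\delta,\kappa)$, an exponential moment bound shows that fewer than $\delta M/8$ of the $T$ sounds are shallow, except with probability $e^{-\delta M/16}$.

If both final weights are at least $\delta M$, each category received at least $\delta M/2$ of these sounds. Say $j$ was the first to receive $\lceil\delta M/4\rceil$ of them. From then on $w_j\ge b\delta M/4$, and $i$ receives at least $\delta M/8$ sounds that are not shallow. So finally $\Gamma\ge b^3\eta\delta^2M^2/32$, and $|x_i-x_j|\ge\Gamma/M^2$.
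\end{proof}

\begin{lemma}\label{lem:room}
Suppose $m<k$ of the means have norms at most $L$ and mutual distances at least $d\in(0,1]$. Let $p$ be the total share of the remaining categories, and let $x$ be any of their means. For $N$ large in terms of $L$ and $k$,
\[
\log(1/p)\le|x|^2/5+C_{L,d,k}.
\]
\end{lemma}

\begin{proof}
Let $V$ be a $k$-dimensional subspace containing all the means. It suffices to count sounds for which $z_V$ is closer to $x$ than to the $m$ given means. If $|x|\ge50(L+2)$, this holds on the open unit ball of $V$ about $0.51x$. There $|z_V|\le0.52|x|\le0.52\sqrt N$, so Lemma~\ref{lem:ball}(2) bounds the density below by $c_ke^{-|x|^2/5}$.

Otherwise, note that at most one of the $m$ means is closer than $d/2$ to $x$. So at least half of the ball of radius $d/4$ about $x$ in $V$ qualifies, and the density there is at least $c_{L,k}$.
\end{proof}

We prove Result 2 by induction on the number of established categories. The statement for $m$ is that there are $\delta,K,N_0$, depending only on $k$ and $\kappa$, with
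\begin{equation}\label{eq:ind}
\lf\big(w_{(m)}<\delta M\big)\le e^{-\delta M}\qquad\text{whenever }N\ge N_0,\ M\ge KN\log N.
\end{equation}
For $m=1$ take $\delta=1/k$. Assume \eqref{eq:ind} for some $m<k$. For the rest of this section, constants may depend on $k$, $\kappa$ and this $\delta$.

Call a state \emph{good} if its $m$ heaviest categories have weights at least $\delta M$, norms at most $L$, and mutual distances at least $d$. By \eqref{eq:ind}, Lemma~\ref{lem:reg} with $t=M$, and Lemma~\ref{lem:sep}, we can fix $L,d,c_1>0$ so that
\[
\lf(X^n\text{ is not good})\le e^{-c_1M}.
\]
Let $J$ be the set of the other $k-m$ categories, $U$ their total weight and $p$ their total share. For a small $u\le\min(\delta/4,1/10)$, put
\[
F=\{U<u^2M\},\qquad G=\{U\ge uM\}.
\]
The set $J$ cannot change in a step taken from a good state outside $G$. Constants below do not depend on $u$. Once $u$ is chosen, we enlarge $K$ so that $N\log M\le u^3M$.

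The next lemma shows that a fall from $G$ to $F$ is expensive compared with $uM$.

\begin{lemma}\label{lem:trap}
For every $D\ge1$ and all sufficiently small $u$, we have $\nu(G,F)\le e^{-DuM}$.
\end{lemma}

\begin{proof}
Let $t=4DuM$. At a good $t$-regular time with $U\ge uM/8$, some category in $J$ has weight at least $uM/(8k)$. By \eqref{eq:norm} its squared norm is at most $3\log(1/u)+C_D$. Lemma~\ref{lem:room} then gives $p\ge c_Du^{3/5}\ge u^{2/3}$.

We always have $U'\ge\beta U$. Hence a crossing time from $G$ to $F$ is followed by $\lfloor M\rfloor+1$ consecutive states with $uM/8\le U<uM$. Suppose these are all good and $t$-regular. Then $J$ is fixed, and it receives at most $4uM$ of the $\lfloor M\rfloor$ intervening sounds, since each retains weight at least $\frac14$. Yet each sound goes to $J$ with conditional probability at least $u^{2/3}$. By an exponential moment bound, this event has probability at most
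\[
\exp\big(4uM-(1-e^{-1})u^{2/3}\lfloor M\rfloor\big)\le e^{-2DuM}.
\]
Therefore $\nu(G,F)\le e^{-2DuM}+(M+1)(e^{-c_1M}+e^{-2DuM})\le e^{-DuM}$.
\end{proof}

The reverse passage costs only a bounded multiple of $uM$. To achieve this, the light categories must at first be fed slowly, so that they have time to forget their early, noisy exemplars.

\begin{lemma}\label{lem:revive}
There is $C_*$, independent of $u$, with the following property. From any good $u^2M$-regular state in $F$, with probability at least $e^{-C_*uM}$, the process enters $G$ or ceases to be good within $M^2$ steps.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time either happens. The set $J$ is fixed up to time $\tau$. Put
\[
B=\sum_{j\in J}w_j|x_j|^2,\qquad R=\min_{j\in J}|x_j|^2\le\min(N,B/U).
\]
Before $\tau$, Lemma~\ref{lem:room} gives $\log(1/p)\le R/5+C$.

We define a law $\QQ$ using a target rate $q\in(0,1]$, specified below. Before $\tau$, the sound goes to $J$ with probability $\bar q=\max(p,q)$. Given whether it goes to $J$, it has its usual conditional law. From $\tau$ on, sounds have law $P$. The relative entropy of one step with respect to $P$ is at most
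\begin{equation}\label{eq:ent}
q\log(1/p)\le q(R/5+C).
\end{equation}

When $z$ goes to $j\in J$, the usual sum-of-squares identity reads
\[
B'=\beta B+g+\zeta,\qquad g=2z\cdot x_j-|x_j|^2,\qquad\zeta=|z-x_j|^2/w_j'\le4N/w_j'.
\]
At other steps set $g=\zeta=0$. By Lemma~\ref{lem:ball}(1), the conditional mean of $e^{g/2}$, given that $z$ goes to $J$, is at most $k\kappa/p$. Jensen's inequality, with the cases $p<q$ and $p\ge q$ taken separately, gives
\begin{equation}\label{eq:gain}
\E_\QQ[g\mid\text{past}]\le2\bar q\log(k\kappa/p)\le\tfrac25qR+\bar q\big(2\log(1/q)+C\big).
\end{equation}
Decay lowers $\log(1+w_j)$ by at most $\lambda$ per step, and an assignment then raises it by at least $1/(2w_j')$. Hence
\begin{equation}\label{eq:noise}
\sum_{n<\tau}\zeta_n\le8kN\big(\log(1+M)+2\tau/M\big).
\end{equation}
All expectations below are under $\QQ$.

\textbf{Slow phase.} Let $\tau_1$ be the earlier of $\tau$ and the first time that $U\ge u^2M$. Until $\tau_1$, put $Y=U+8$ and $q=2Y/M$. For $0<\gamma\le1$, the conditional mean increment of $\int_8^Yy^{-\gamma}dy$ is at least
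\[
\bar q(Y+1)^{-\gamma}-\frac UM(Y-1)^{-\gamma}\ge\Big(\frac89-\frac47\Big)\bar qY^{-\gamma}\ge\frac14\bar qY^{-\gamma}.
\]
Apply optional stopping with $\gamma=1$ and with $\gamma=1/10$. Since $2\log(1/q)+C\le C(M/Y)^{1/10}$, we obtain
\[
\E\tau_1\le2M\log M,\qquad\E\sum_{n<\tau_1}\bar q\big(2\log(1/q)+C\big)\le Cu^{9/5}M.
\]
Initially $B\le Cu^{9/5}M$, by \eqref{eq:norm}. Also $\frac25qR\le\frac45(B+8N)/M$, whereas decay removes $B/M$. Summing \eqref{eq:gain} and using \eqref{eq:noise} gives
\[
\E B^{\tau_1}+\frac1{5M}\,\E\sum_{n<\tau_1}B^n\le Cu^{9/5}M+CN\log M\le Cu^{9/5}M.
\]
By \eqref{eq:ent}, the expected total entropy of this phase is at most $Cu^{9/5}M$.

\textbf{Fast phase.} From $\tau_1$ to $\tau$ put $q=1$. Then $U'=\beta U+1\ge U+0.9$. This phase lasts at most $2uM$ steps, and $U\ge u^2M+0.9s$ after $s$ of them. Let $\Psi=B/\sqrt U$. Since $\sqrt{U'/U}\ge1+2/(5U)$, inequality \eqref{eq:gain} gives
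\[
\E[\Psi'\mid\text{past}]\le\Psi+\big(C+\E[\zeta\mid\text{past}]\big)/\sqrt U .
\]
We have $\sum_{s\le2uM}(u^2M+0.9s)^{-1/2}\le C\sqrt{uM}$. So, for every $s$,
\[
\E\big[\Psi^{\tau_1+s}\mathbf 1_{\tau_1+s<\tau}\big]\le\frac{Cu^{9/5}M}{\sqrt{u^2M}}+C\sqrt{uM}\le C\sqrt{uM}.
\]
Since $R\le\Psi/\sqrt U$, the same sum and \eqref{eq:ent} bound the expected total entropy of this phase by $CuM$.

By the chain rule, the relative entropy $H$ of $\QQ$ with respect to $\PP$ is at most $CuM$. Also $\E\tau\le3M\log M$, so the event $A=\{\tau\le M^2\}$ has $\QQ(A)\ge\frac12$. The entropy inequality $\QQ(A)\log(1/\PP(A))\le H+\log2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Result 2]
Take $D=C_*+2$, and choose $u\le c_1/D$ small enough for Lemma~\ref{lem:trap}. By Lemma~\ref{lem:revive} and \eqref{eq:cross},
\[
\lf(X^n\in F\text{ is good and $u^2M$-regular})\le e^{C_*uM}M^2\big(e^{-DuM}+e^{-c_1M}\big)\le e^{-uM}.
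\]
Thus $\lf(X^n\in F)\le e^{-uM}+e^{-c_1M}+e^{-u^2M/2}\le e^{-u^2M/4}$. Outside $F$ we have $w_{(m+1)}\ge u^2M/k$. This is \eqref{eq:ind} for $m+1$, with $u^2/(4k)$ in place of $\delta$. The case $m=k$ is Result 2.
\end{proof}

\section{A Sharp Law for the Frequency of a Two-Way Contrast}\label{sec:two}

We now take $k=2$ and work well below the transition. The listener nearly always uses one category, but occasionally a second one emerges. We determine how much of the time both carry substantial weight. The answer shows that the exponent $\frac12$ in Theorem~\ref{thm:barrier} cannot be improved.

\begin{thm}\label{thm:two}
Let $k=2$ and fix $\kappa$. Let $N,M\to\infty$ with $M=o(N\log N)$, and put $\mu=\min(M,N)$. For every initial state,
\[
\lf\big(w_1^n\ge M/4\text{ and }w_2^n\ge M/4\big)=\mu^{-(1/2+o(1))N}.
\]
\end{thm}

\begin{proof}
Note that $M+N=o(N\log\mu)$.

\textbf{Upper bound.} By Lemma~\ref{lem:reg}(1) and Theorem~\ref{thm:forget}, from any state one of the weights is at most $1$ at some time in the next $2N^3$ steps, with probability at least $e^{-C(M+N)}$. Apply \eqref{eq:cross} and Theorem~\ref{thm:barrier} with $v=\mu/4$. For each fixed $\eps$, the frequency is at most
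\[
4N^3e^{C(M+N)}(\mu/4)^{-(1/2-\eps)N}.
\]

\textbf{Lower bound.} By Theorem~\ref{thm:main} and Lemma~\ref{lem:reg}, outside a set of times of frequency $o(1)$ the state is $5N$-regular and one category has weight at most $1$. Write $x,w$ for its mean and weight, $r=|x|$, and $y$ for the other mean. It suffices to steer $w$ from such a state up to $M/4$, within $N^3$ steps and at cost $(\frac12+o(1))N\log\mu$. When $w$ first reaches $M/4$, both weights are at least $M/4$.

We use starving steps, as before, and \emph{feeding} steps. For the latter, let $V$ be a two-dimensional subspace containing $x$ and $y$. Prescribe that $|z_\perp|\ge\sqrt N/2$, and that $z_V$ lies in the unit disc about $(x+y)/2$, on the side of the bisector containing $x$. Such a sound goes to the light category.

Let $\rho^2=CN/\mu$ with $C$ large, and abandon steering if $|y|+2>\rho$. We check below that the starving steps have law at most $2P$. The other weight stays above $M/2$. So by Lemma~\ref{lem:reg}(3), with $\QQ$-probability at least $\frac12$ we never abandon.

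Fix $0<\eps\le1/20$. In a feeding step $|z_V|\le(r+\rho)/2\le0.6\sqrt N$. Given $z_V$, the condition on $z_\perp$ has $\sigma$-probability at least $\frac12$. By Lemma~\ref{lem:ball}(2) applied to $\sigma$, the step costs at most
\begin{equation}\label{eq:feed}
(1+\eps)r^2/8+Cr^4/N+C_\eps\rho^2 .
\end{equation}
Moreover $|2z\cdot x-r^2|\le\rho r$, so
\[
r'^2\le(1-h)r^2+h\rho r+h^2N\le\big(1-(1-\eps)h\big)r^2+h\rho^2/\eps+h^2N.
\]
In terms of $s=\big(r^2-\rho^2/(\eps-\eps^2)\big)_+$, this becomes
\begin{equation}\label{eq:s}
s'\le\big(1-(1-\eps)h\big)s+h^2N.
\end{equation}

First make $I=\lfloor\mu/\log^2\mu\rfloor$ feeding steps. Before the $i$th, starve until $w\le(i+1)/2$. By induction, the weight after the $i$th feeding lies in $[i/2,(i+3)/2]$, and each spell of starving lasts at most $M$ steps.

The starving is almost free. After the first feeding, $r^2\ge N/16$. When $r\ge\rho$ we have $z\cdot x\ge0$, and hence
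\[
r'^2\ge(1-h)^2r^2+h^2N/4\ge(r^{-2}+4/N)^{-1}.
\]
By induction $r^2\ge N/(16I)$ after each of these feedings. This bound exceeds $4\rho^2$ and is at least $(\log^2N)/16$. By Lemma~\ref{lem:ball}(4), the share of the light category during starving is at most $N^{-4}$. So the starving steps have law at most $2P$ and total cost $o(1)$.

By \eqref{eq:s}, after the $i$th feeding $s\le Nb_i$, where
\[
b_0=1,\qquad b_i=\Big(1-\frac{2(1-\eps)}{i+3}\Big)b_{i-1}+\frac4{i^2}.
\]
The product of the first $i$ factors in parentheses is asymptotic to a constant times $i^{-2(1-\eps)}$. Solving the recursion therefore gives $ib_i\to4/(1-2\eps)$. By \eqref{eq:feed}, these $I$ feedings cost at most
\[
\Big(\frac{1+\eps}{2(1-2\eps)}+o(1)\Big)N\log\mu .
\]

Finally, feed at every step until $w\ge M/4$. Now $w+\frac34\le w'\le w+1$, and $w\ge I/2$ is large. So \eqref{eq:s} gives
\[
s'(w')^{0.9}\le sw^{0.9}+N(w')^{-1.1},
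\]
whence $sw^{0.9}\le CNI^{-0.1}$ throughout. Since $M/I\le2\log^3\mu$, these steps cost at most
\[
CN(M/I)^{0.1}+C_\eps\rho^2M=o(N\log\mu).
\]
The whole schedule has fewer than $N^3$ steps. Letting $\eps\to0$ completes the proof.
\end{proof}

When $M$ is a fixed multiple of $N\log N$, the cost of losing a category is of the same order as the cost of gaining one. We have not determined the constant in the cost of losing a category, and so the exact location of the transition remains open.

\end{document}
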